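# A short proof of convergence for the Wang–Fu sampling algorithm

Claude

*Autonomous unpublished manuscript*

Direct sampling by random discretization is an alternative to Markov chain methods in Bayesian computation. The algorithm of Wang and Fu (2007) sorts $n$ points by their density values, divides them into $k$ contours of equal size, and samples from the contours. For independent uniform points on a compact set covering the support, their theorem says that the conditional probability of each Borel set converges almost surely to its target value as $n,k\to\infty$. In this paper, we prove the theorem from one telescoping sum and the strong law of large numbers. The proof needs no partition of the support and no limit theory for the contours. It applies to every bounded density with compact support, so the original assumptions of continuity and of null level sets can be dropped. One further inequality removes boundedness.

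**Key words:** Direct Monte Carlo sampling, random discretization, importance resampling, almost sure convergence.

## 1 Introduction

Many statistical computations require a sample from a density $f$ that is known only up to a constant. Fu and Wang (2002) proposed to obtain such a sample by discretizing the sample space at random and grouping points with similar density values into contours. Wang and Fu (2007) developed an adaptive version for mixtures with an unknown number of components, and Wang and Lee (2014) gave a later algorithm of this type.

Theorem 1 of Wang and Fu (2007) justifies the method for a density that is continuous on a compact support and whose positive level sets have measure zero. Its proof has three stages. First, a theorem of Fu and Wang (2002) supplies a partition of the support into $k$ level bands of equal volume, on which $f$ is approximated by a step function. Second, for fixed $k$, the mean of $f$ on each random contour, and the proportion of that contour in a given set, are matched in the limit with the corresponding quantities for a band. Third, $k$ tends to infinity. The second stage is attributed to the strong law of large numbers. Since sorting destroys independence, a complete account of it also has to control the random boundaries between contours.

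In this paper, we replace the three stages by a comparison on the sample itself. Suppose that each point were drawn with probability proportional to its own density value. This is the sampling/importance resampling method of Rubin (1988), or the weighted bootstrap of Smith and Gelfand (1992). Its probabilities are ratios of ordinary sample means, and their convergence follows at once from the strong law (see, e.g., Geweke 1989). Xiong (2025) studies the same discrete distribution on quasi-Monte Carlo points. We show that grouping into contours changes any of these probabilities by at most the probability of the first contour.

The comparison bounds each entry of a sorted block by the mean of an adjacent block. This device is familiar from linear grouping in bin packing (Fernandez de la Vega and Lueker 1981) and from sparse recovery (Candès, Romberg and Tao 2006). Our contribution is its application to the present theorem. The only earlier proof of that theorem known to us is the one in Wang and Fu (2007). We have not had access to the full texts of Fu and Wang (2002) or Wang and Lee (2014), and we describe the former as it is used in the 2007 paper.

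Section 2 sets out the procedure and states the results, and Section 3 gives two examples. Section 4 contains the conclusions. The proofs are in the Appendix.

## 2 The Sampling Procedure

Let $f:\mathbb{R}^d\to[0,\infty)$ be a Borel probability density with respect to the Lebesgue measure $\mu$, vanishing outside a compact support $S(f)$. The procedure is unchanged when $f$ is multiplied by a positive constant, so normalizing $f$ loses no generality. One pass consists of the following steps.

**1. Choosing the cover:** Fix a compact set $C=C_0(f)\supseteq S(f)$. Then $0<\mu(C)<\infty$.

**2. Discretization:** Let $x_1,x_2,\ldots$ be independent and uniform on $C$, and put $S_n(f)=\{x_1,\ldots,x_n\}$. These points are almost surely distinct. Let $n=kl$ with $k,l\in\mathbb{N}$. List the points in nonincreasing order of $f$, breaking ties by any rule, and cut the list into consecutive contours $E_1,\ldots,E_k$ of $l$ points each. Define

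$$
\bar f_i=\frac1l\sum_{x\in E_i}f(x),\qquad P_k(i)=\frac{\bar f_i}{\bar f_1+\cdots+\bar f_k},\qquad i=1,\ldots,k.
$$

**3. Sampling:** Select the contour $E_i$ with probability $P_k(i)$, and let $X$ be a uniformly chosen point of it. Independent repetitions of this step give a sample of any required size.

If $f$ vanishes at all $n$ points, then $P_k$ is undefined and we let $X$ be a fixed point of $C$. Almost surely, this happens for only finitely many $n$. Note also that the index of $x_j$ always refers to the order of generation.

Wang and Fu (2007) have a fourth step, in which the user inspects histograms and may start again with a new cover. Their convergence proof concerns a single pass with independent uniform points, and we work in the same setting. The points in their proof are uniform on $S(f)$, which is the case $C=S(f)$ below.

**Theorem 1** *Suppose that $f\le M<\infty$ and that $X$ is generated by Steps 1–3. For every Borel set $A\subseteq\mathbb{R}^d$, there are random variables $\varepsilon_n\xrightarrow{a.s.}0$, not depending on $k$, such that for all $n$ and all divisors $k$ of $n$,*

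$$
\left|P(X\in A\,|\,S_n(f))-\int_A f\,d\mu\right|\le\frac{M\mu(C)}{k}+\varepsilon_n. \tag{2.1}
$$

*In particular, as $n\to\infty$ and $k\to\infty$,*

$$
P(X\in A\,|\,S_n(f))\xrightarrow{a.s.}\int_A f\,d\mu. \tag{2.2}
$$

A density that is continuous on its compact support is bounded. Hence this result contains Theorem 1 of Wang and Fu (2007). Their further condition, that $\mu\{x\in S(f):f(x)=c\}=0$ for all $c>0$, is not used.

The exceptional null set may depend on $A$, but not on how $k$ grows with $n$. Thus (2.2) is a joint limit, and it includes the choice $k=n$ made in the mixture computations of Wang and Fu. The order of limits in their proof is covered as well: for fixed $k$, the upper limit of the error as $n\to\infty$ is at most $M\mu(C)/k$, which vanishes as $k\to\infty$.

The proof rests on one inequality. Write

$$
T_n=\sum_{j=1}^n f(x_j),\qquad Q_n(A)=\frac1{T_n}\sum_{j=1}^n f(x_j)1_A(x_j),
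$$

so that $Q_n$ is the importance resampling distribution. We show that, whenever $T_n>0$,

$$
\left|P(X\in A\,|\,S_n(f))-Q_n(A)\right|\le P_k(1)\qquad\text{for every Borel set }A. \tag{2.3}
$$

This inequality holds for every set of base points and every way of breaking ties. It does not require $f$ to be bounded, which leads to the following extension.

**Theorem 2** *Let $f$ be any density with compact support, possibly unbounded, and let $X$ be generated by Steps 1–3. Then (2.2) holds for every Borel set $A\subseteq\mathbb{R}^d$.*

## 3 Two Examples

The first example lies outside the original theorem. The second shows that the order $1/k$ in (2.1) cannot be improved.

**Example 1** Let $C=[0,3]$ and $f(x)=\frac12\min\{x,1,3-x\}$ on $C$. This density is constant on $[1,2]$, so for $k>3$ the support cannot be divided into $k$ level bands of equal length. Theorem 1 still applies, with $M\mu(C)/k=3/(2k)$, however the points of the plateau are shared among the contours.

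**Example 2** Let $C=[0,1]$ and $f(x)=2x$ on $C$. Fix $k$, divide $C$ into $k$ equal intervals, and let $A$ be the union of their left halves. Direct integration gives

$$
\int_A f\,d\mu=\frac12-\frac1{4k}.
$$

By the strong law, each of the $2k$ half intervals almost surely contains $n/(2k)+o(n)$ base points. Since $f$ is increasing, each contour differs in only $o(n)$ points from the set of base points in one of the $k$ intervals. The proportion of each contour lying in $A$ therefore tends to $1/2$, and so does $P(X\in A\,|\,S_n(f))$. The error tends to $1/(4k)$, while the bound in (2.1) tends to $2/k$.

## 4 Conclusions and Discussion

We obtained the convergence theorem of Wang and Fu without determining the limit of any contour. The whole effect of sorting and grouping is bounded by (2.3), and the strong law is applied only to the unsorted, independent points. The bound $P_k(1)$ is already computed in Step 2, so it can guide the choice of $k$ at no extra cost. It controls only the error due to grouping. It does not show whether the base points have found all regions of high probability.

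The algorithm is also used with deterministic base points. The proof of Theorem 1 applies to such a sequence for any set $A$ for which the two limits (A.1) below hold. Some restriction on $A$ is then unavoidable, because the sequence itself is a Borel set of measure zero that contains every point drawn from the contours.

## A Proof of Theorem 1

Fix the base points and the contours, and suppose that $T_n>0$. Since $T_n=l(\bar f_1+\cdots+\bar f_k)$, Step 3 gives each point of $E_i$ the probability $P_k(i)/l=\bar f_i/T_n$. Put $\bar f_{k+1}=0$. Because the points are sorted, $f(x)\ge\bar f_{i+1}$ for all $x\in E_i$, and in particular $\bar f_i\ge\bar f_{i+1}$. Hence

$$
\begin{aligned}
P(X\in A\,|\,S_n(f))-Q_n(A)
&=\frac1{T_n}\sum_{i=1}^k\ \sum_{x\in A\cap E_i}\bigl(\bar f_i-f(x)\bigr)\\
&\le\frac{l}{T_n}\sum_{i=1}^k\bigl(\bar f_i-\bar f_{i+1}\bigr)
=\frac{l\bar f_1}{T_n}=P_k(1).
\end{aligned}
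$$

Replacing $A$ by its complement changes the sign of the left side. This proves (2.3).

The strong law of large numbers, applied to the two i.i.d. integrable sequences $f(x_j)$ and $f(x_j)1_A(x_j)$, gives

$$
\frac{T_n}{n}\xrightarrow{a.s.}\frac1{\mu(C)}>0,\qquad Q_n(A)\xrightarrow{a.s.}\int_A f\,d\mu. \tag{A.1}
$$

Finally, $\bar f_1\le M$ gives $P_k(1)\le(M/k)(n/T_n)$. Thus (2.1) follows from (2.3) with

$$
\varepsilon_n=\left|Q_n(A)-\int_A f\,d\mu\right|+M\left|\frac n{T_n}-\mu(C)\right|,
$$

where we take $\varepsilon_n=1$ if $T_n=0$. By (A.1), $\varepsilon_n\to0$ almost surely. $\square$

## B Proof of Theorem 2

The proofs of (2.3) and (A.1) did not use boundedness, so it suffices to show that $P_k(1)\to0$ almost surely. For $c\in\mathbb{N}$, let $A_c=\{x:f(x)>c\}$. Summing $f\le c+f1_{A_c}$ over $E_1$ and dividing by $T_n>0$, we obtain

$$
P_k(1)\le\frac ck\cdot\frac n{T_n}+Q_n(A_c).
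$$

With probability one, (A.1) holds for all of the countably many sets $A_c$. On that event,

$$
\limsup_{n,k\to\infty}P_k(1)\le\int_{A_c}f\,d\mu\qquad\text{for every }c\in\mathbb{N}.
$$

The right side tends to zero as $c\to\infty$, because $f$ is integrable. $\square$
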